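# The Leading Constant of Lipschitz Contextual Bandits in High Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lu, Pál and Pál showed that Lipschitz contextual bandits with an $a$-dimensional query space and a $b$-dimensional ad space have minimax regret $T^{1-1/k+o(1)}$, where $k=a+b+2$. Later techniques determine the regret up to a constant factor. This still leaves a factor exponential in $k$ undetermined in the number of rounds needed to reach a given per-round regret.

We reduce that factor to a polynomial. For convex bodies with arbitrary norms, we find the leading constant of the minimax regret up to a factor $1+O(\frac{\log k}{k})$. It is governed by the *packing* number of the queries and the *fractional covering* number of the ads, both taken at a radius equal to the per-round regret. In particular, it involves the sphere packing density of the query norm. The bounds behind this result hold for all compact metric spaces and all horizons. For a class of infinite-dimensional spaces they give the minimax regret up to a factor $1+o(1)$. The upper bound comes from a new algorithm that avoids adding the discretization errors of the two spaces.

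## 1 INTRODUCTION

A search engine receives a query $x$, displays an ad $y$, and obtains a click with an unknown probability $\mu(x,y)$. It must learn which ads suit which queries while it serves them. Lu et al. [2010] model this task by assuming that queries and ads form metric spaces $X$ and $Y$, that $\mu$ is Lipschitz, and that an adversary fixes the queries in advance. The regret of an algorithm is the expected number of clicks it loses in $T$ rounds compared with showing the best ad for every query. We write $\mathcal R^*(T)$ for the smallest achievable worst-case regret.

The main theorem of Lu et al. identifies the exponent of $\mathcal R^*(T)$ for convex bodies and finite sets. A more exacting question is how many rounds it takes to bring the per-round regret down to $r$. If the regret is $\kappa T^{1-1/k}$, the answer is $(\kappa/r)^k$. So a factor of two in $\kappa$ is a factor of $2^k$ in the amount of data.

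We answer this question in terms of two numbers. Let $P(r)$ be the largest number of queries at pairwise distance at least $r$. Let $F(r)$ be the fractional number of balls of radius $r$ needed to cover the ads. Per-round regret $r$ becomes achievable after about
$$N(r)=\frac{P(r)F(r)}{r^2}$$
rounds, and no constant factor is lost in the radius. The upper bound also involves a local packing number $D(r,\epsilon)$, which stays bounded as $r\to0$ in finite-dimensional normed spaces. Formal definitions are in section 1.2. Throughout, $C$ denotes an absolute constant whose value may change between occurrences.

**Theorem 1.** *Let $X,Y$ be compact metric spaces, $T\ge1$, $r\in(0,\frac14]$ and $\epsilon\in(0,\frac1{10}]$.*

- *On every instance and every sequence of $T$ queries, the screen-and-refer algorithm $A$ satisfies*
$$\mathcal R_A(T)\le rT\left[1+14\epsilon+\frac{C}{\epsilon^3}\cdot\frac{N(r)}{T}\left(1+\frac{D(r,\epsilon)\ln(2T)}{F(r)}\right)\right].$$
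- *The worst-case regret of every algorithm is at least*
$$rT\left[1-\frac1{F(r)}-2\sqrt{\frac{T}{N(r)}}\right].$$

To evaluate these bounds, let $X$ and $Y$ be convex bodies in normed spaces of dimensions $a$ and $b$, whose unit balls have volumes $\omega_X$ and $\omega_Y$. Let $\Delta_X$ be the highest density of a packing of $\mathbb R^a$ by translates of the unit ball. Put
$$V_X=\frac{2^a\Delta_X\operatorname{vol}(X)}{\omega_X},\qquad V_Y=\frac{\operatorname{vol}(Y)}{\omega_Y},\qquad V=V_XV_Y .$$
We also allow a space to be finite. Its dimension is then $0$, and its factor in $V$ is its cardinality. Let $k=a+b+2$, and let $\kappa^-$ and $\kappa^+$ be the lower and upper limits of $\mathcal R^*(T)/T^{1-1/k}$ as $T\to\infty$.

**Theorem 2.**

*(i) If $Y$ is a convex body and $X$ is a convex body or a finite set, then*
$$\left(\frac{V}{16k^2}\right)^{1/k}\le\kappa^-\le\kappa^+\le\left(Ck^4V\right)^{1/k}.$$

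*(ii) If $X$ is a convex body and $Y$ consists of $K\ge2$ ads, then*
$$\left(1-\frac1K\right)\left(\frac{V}{64k^2}\right)^{1/k}\le\kappa^-\le\kappa^+\le\left(1-\frac1K\right)\left(CKk^5V\right)^{1/k}.$$

*(iii) Let $X,Y$ be compact metric spaces such that, for each $\epsilon\in(0,\frac1{10}]$, we have $N((1-\epsilon)r)/N(r)\to\infty$ and $D(r,\epsilon)\ln N(r)=o(F(r))$ as $r\to0$. Then*
$$\mathcal R^*(T)=(1+o(1))\,T\cdot\inf\{r:N(r)\le T\}.$$

In case (i) the leading constant is $(1+O(\frac{\log k}{k}))V^{1/k}$, uniformly over the bodies, the norms and the split of the dimension between them. The number of rounds needed for a small per-round regret is determined up to a factor $Ck^6$. For unit cubes with the maximum norm, $V^{1/k}=2^{-b/k}$. For Euclidean queries with $b$ fixed and $a\to\infty$, evaluating the constant up to $1+o(1)$ is equivalent to finding the exponential rate of the sphere packing density. Case (iii) includes $X=Y=\prod_{j\ge0}[0,2^{-j}]$ with the supremum metric.

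Section 1.1 reviews earlier work, section 1.2 fixes notation, and section 1.3 explains why a new algorithm is needed. Sections 2 and 3 prove the upper and lower bounds. Section 4 derives Theorem 2.

### 1.1 RELATED WORK

For context-free Lipschitz bandits, discretization and lower bounds built from hidden peaks appear in Kleinberg [2004]. Kleinberg et al. [2019] treat general metric spaces. Bubeck et al. [2011] remove the logarithmic factor by running the INF algorithm on a grid. For the cube with the maximum norm, their bounds place the leading constant between $0.15$ and $1+2\sqrt2$. Ozaki and Liu [2026] compare the known bounds and determine the noiseless regret up to a factor independent of the dimension. Potfer and Perchet [2026] refine the instance-dependent bounds.

In the contextual problem, Hazan and Megiddo [2007] partition the context space, and Lu et al. [2010] discretize both spaces. Slivkins [2014] partitions the product space adaptively. He proves upper bounds in terms of its packing and zooming numbers, with lower bounds that match up to logarithmic factors. The use of INF carries over to the contextual problem, so we regard the order $T^{1-1/k}$ as known. We know of no earlier result that identifies the constant in the contextual problem, or that narrows the gap in the number of rounds to a subexponential function of the dimension.

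Several of our tools are borrowed. The test we use to discard ads goes back to Wald [1945]. Quickly abandoning unpromising arms is a standard device when arms are plentiful [Berry et al., 1997, Chandrasekaran and Karp, 2014]. Recommending a randomly chosen past action is analyzed by Bubeck et al. [2009]. The coding of a Lipschitz function along a tree in Lemma 11 follows Kolmogorov and Tikhomirov [1959]. Aiyer et al. [2026] and Alon et al. [2026] pursue a similar goal, the removal of constant-factor losses in the scale, for uniform convergence. We do not use their results.

### 1.2 NOTATION

**Definition 3.** *Let $(X,L_X)$ and $(Y,L_Y)$ be nonempty compact metric spaces. An* instance *assigns to each pair $(x,y)$ a payoff distribution on $[0,1]$ whose mean $\mu(x,y)$ satisfies*
$$|\mu(x,y)-\mu(x',y')|\le L_X(x,x')+L_Y(y,y').$$

The queries $x_1,\dots,x_T$ are fixed in advance. In round $t$ the algorithm sees $x_t$, displays $y_t$, and receives an independent payoff from the distribution of $(x_t,y_t)$. With $\mu^*(x)=\max_y\mu(x,y)$, its regret is
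$$\mathcal R_A(T)=\mathbf E\sum_{t=1}^T\big(\mu^*(x_t)-\mu(x_t,y_t)\big).$$
The minimax regret $\mathcal R^*(T)$ is the infimum over algorithms of the supremum over instances and query sequences. Algorithms may be randomized and may know $T$. Section 4 shows that Theorem 2(i) does not require knowledge of $T$.

We write $B(z,r)$ for an open ball. A set is *$r$-separated* if its distinct points are at distance at least $r$.

**Definition 4.** *The* packing number *$P(r)$ is the largest size of an $r$-separated subset of $X$. The* fractional covering number *$F(r)$ is given by*
$$\frac1{F(r)}=\inf_\nu\ \sup_{y\in Y}\nu(B(y,r)),$$
*where $\nu$ ranges over Borel probability measures on $Y$. Let $D_X$ be the largest size of an $\epsilon r$-separated subset of a ball of radius $2r$ in $X$, define $D_Y$ likewise, and set $D(r,\epsilon)=D_X^2D_Y$.*

The number $F(r)$ is at most the number of balls of radius $r$ needed to cover $Y$. It is at least the size of any $2r$-separated subset, as the uniform measure on that subset shows. In a normed space of dimension $a$, comparing volumes gives $D_X\le(5/\epsilon)^a$.

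### 1.3 COMPARISON WITH Lu et al. [2010]

The query-ad-clustering algorithm of Lu et al. splits $X$ into clusters of diameter $\rho$ and replaces $Y$ by a net of radius $u$. Its analysis charges at least $\rho+u$ per round for this, and also pays for learning each pair of a cluster and a net point. For unit cubes with the maximum norm, keeping $\rho+u\le r$ requires at least
$$\rho^{-a}(2u)^{-b}\ \ge\ \frac{(a+b)^{a+b}}{a^ab^b}\cdot r^{-a}(2r)^{-b}$$
pairs, whereas $P(r)F(r)\sim r^{-a}(2r)^{-b}$. For $a=0$ nothing is lost, and careful tuning of the grid suffices. For $a=b$ the count is too large by $2^{a+b}$, whatever bandit algorithm is run in the clusters.

Our algorithm uses the full radius $r$ in both spaces. It samples ads just densely enough to land within distance $r$ of the best ad. A sample that beats the current ad triggers a fine search of its neighborhood, at all nearby queries. Such improvements are rare, so the fine searches are cheap. They remove the error in the ad coordinate, and leave all of $r$ available for transferring the ad to other queries.

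## 2 SCREEN-AND-REFER ALGORITHM

Fix $T,r,\epsilon$ as in Theorem 1, write $P=P(r)$ and $F=F(r)$, and set
$$\eta=\epsilon r,\qquad J=\lceil1/\epsilon\rceil+1,\qquad n_0=\lceil F/r^2\rceil,\qquad n=2\lceil\ln(2T)/\eta^2\rceil .$$

Let $X_0$ be a maximal $\eta$-separated subset of $X$. Assign each query to a point of $X_0$ at distance less than $\eta$. This partitions $X$ into *cells*, which we identify with their centers $c\in X_0$. Next choose a maximal $r$-separated subset of $X_0$, and assign each cell to one of its points at distance less than $r$. This groups the cells into at most $P$ *districts*, so $|X_0|\le D_XP$.

Two cells are *neighbors* if their distance is less than $2r$. Each cell has at most $D_X$ neighbors, including itself and every cell of its district.

Let $Y_0$ be a maximal $\eta$-separated subset of $Y$, and $Y_1$ a maximal $2r$-separated subset. Then $|Y_1|\le F$. The algorithm samples ads from the following distribution.

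**Lemma 5.** *There is a finitely supported distribution $\pi$ on $Y$ with $\pi(B(y,r))\ge1/F$ for all $y\in Y_0$.*

*Proof.* Consider the zero-sum game in which one player picks $z\in Y$, the other picks $y\in Y_0$, and the first wins if $L_Y(y,z)<r$. There are finitely many sets $B(z,r)\cap Y_0$, so the game is finite. By Definition 4, the first player can win with probability at least $1/F$ against any mixed strategy. The minimax theorem gives $\pi$. □

**Algorithm Description:** The first $2n_0$ queries of each district form its *warm-up*. They are served by two independent runs of the bandit algorithm INF on the ads $Y_1$, each of length $n_0$. Each run produces a *seed*, the ad that it displayed in a uniformly random round.

After the warm-up, each cell of the district divides its own queries into consecutive *batches* of $2n$ rounds. The cell keeps an *incumbent* ad, the incumbent's *score* $m$ (initially $-\infty$), and a queue of ads (initially empty). Every batch has a *candidate* ad, which is displayed throughout its second half. There are three kinds of batches.

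1. The first two batches of a cell are *seed batches*. Their candidates are the two seeds of the district, and each is displayed in both halves of its batch.
2. A later batch is a *referral batch* if the queue is nonempty when it starts. Its candidate is removed from the queue and displayed in both halves.
3. Any other batch is a *search batch*.

The first half of a search batch runs as follows. A round is *free* if no screen is running when it begins. In a free round the algorithm displays the incumbent with probability $1-\eta^2$. Otherwise it draws $z\sim\pi$ and starts a *screen* of $z$ in that round. The screen displays $z$ repeatedly and accumulates
$$S=\sum(\text{payoff}-m-5\eta).$$
It stops when $S\le-1/\eta$ or when the first half ends. The candidate is the ad displayed in a uniformly random round of the first half.

When any batch ends, its candidate $z$ gets a score $\hat m$, the average payoff of the second half. A search batch with $\hat m\ge m+\eta$ is a *discovery*. In that case every ad of $Y_0\cap B(z,r)$ is *referred* to every neighbor of the cell, that is, appended to its queue. Finally, if $\hat m>m$, the candidate becomes the incumbent and $m$ is set to $\hat m$.

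We bound the regret of the warm-up in Lemma 7 and that of one search batch in Lemma 8. Lemma 9 counts successful searches with the help of Lemma 6, and Lemma 10 adds up the contributions. We use two standard facts.

**Hoeffding's Lemma.** *If $Z$ takes values in an interval of length $1$, then $\mathbf E e^{\lambda(Z-\mathbf EZ)}\le e^{\lambda^2/8}$ for all real $\lambda$. Consequently, the average of $n$ independent such variables deviates from its mean by more than $\eta$ with probability at most $2e^{-2n\eta^2}$.*

**Regret of INF** [Audibert and Bubeck, 2010, Audibert et al., 2011]. *For $K$ arms, horizon $n_0$ and any payoffs in $[0,1]$ fixed in advance, the expected regret of INF against any fixed arm is at most $2\sqrt{2Kn_0}$.*

For a function $f$ on $X$, call $\lfloor f(x)/\eta\rfloor$ the *label* of $x$.

**Lemma 6.** *Let $f$ be $1$-Lipschitz on $X$. Suppose that any two terms of a sequence of queries that have the same label are at distance at least $r$. Then the sequence has at most $JP$ terms.*

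*Proof.* If two labels are different but congruent modulo $J$, the values of $f$ differ by more than $(J-1)\eta\ge r$. The two queries are then at distance more than $r$. Hence the terms in each residue class modulo $J$ are at pairwise distance at least $r$. □

We may append queries to the sequence until every warm-up, and every batch that has started, is complete. This does not affect the original rounds, and each added round has nonnegative regret. It adds at most $2n$ batch rounds per cell, and the number of batches remains at most $T$.

**Lemma 7.** *The warm-ups have total regret at most $36PF/r$. For a district with seeds $s_1,s_2$, let $G_i$ be the maximum of $\mu^*(c)-\mu(c,s_i)$ over its cells, and let $H=\min(G_1,G_2)+r$. Then*
$$\mathbf EG_i\le15r,\qquad \mathbf EH\le16r,\qquad \mathbf EH^2\le256r^2 .$$

*Proof.* For each $y$, the function $x\mapsto\mu^*(x)-\mu(x,y)$ is $2$-Lipschitz. Some ad of $Y_1$ has regret at most $2r$ at the center of the district. All queries of the district are within $2r$ of the center, so this ad has regret at most $6r$ on each of them. Drawing all payoffs in advance and applying the bound for INF, one run has regret at most
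$$6rn_0+2\sqrt{2Fn_0}\le9rn_0 .$$
There are at most $2P$ runs and $n_0\le2F/r^2$, which proves the first claim.

The seed therefore has expected regret at most $9r$ on the query of the round from which it was taken. Every cell of the district is within $3r$ of that query, so $\mathbf EG_i\le15r$. Finally, $H\le G_1+r$ and $H^2\le(G_1+r)(G_2+r)$, and $G_1,G_2$ are independent. □

We write $H_c$ for the variable $H$ of the district containing $c$. Let $v(x)=\max_{y\in Y_0}\mu(x,y)$, and fix a maximizer $y^*(c)\in Y_0$ for each cell. The function $v$ is $1$-Lipschitz, and $v\le\mu^*\le v+\eta$. For a query $x$ in cell $c$ and any ad $y$,
$$\mu^*(x)-\mu(x,y)\le v(c)-\mu(c,y)+3\eta. \tag{1}$$

Consider a batch of cell $c$ that starts with score $m$. Its *gap* is $g=v(c)-m$. An ad $z$ is *strong* if $\mu(c,z)\ge m+3\eta$, and *weak* otherwise. The batch is a *hit* if its candidate lies in $B(y^*(c),r)$.

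**Lemma 8.** *Suppose that a search batch starts with an incumbent $y$ such that $|\mu(c,y)-m|\le2\eta$. Then its expected regret is at most $2n(g+7\eta)$. If moreover $g>r+7\eta$, then*
$$1\le\frac{18F}{n\eta^2}\Pr[\text{hit}]+2\Pr[\text{the candidate is strong}]. \tag{2}$$

*Proof.* Consider a screen of a weak ad $z$. Let $\tau$ be its length and let $u=m-\mu(c,z)>-3\eta$. The increments of $S$ have mean at most $-(u+4\eta)$. They are at least $-2$, so the final value of $S$ is at least $-1/\eta-2\ge-2/\eta$. Optional stopping gives $(u+4\eta)\mathbf E\tau\le2/\eta$. Thus, conditionally on $z$ and the past,
$$\mathbf E\tau\le2/\eta^2\qquad\text{and}\qquad u\,\mathbf E\tau\le2/\eta. \tag{3}$$

Now sum $m-\mu(c,y_t)$ over the first half. A round outside the screens contributes at most $2\eta$. A screen of a strong ad contributes a negative amount. The expected number of screens is at most $\eta^2n$, so by (3) the weak screens contribute at most $2\eta n$ in expectation. The expected sum is therefore at most $4\eta n$.

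By the choice of the candidate, the sum over the second half has the same expectation. With (1), the expected regret of the batch is at most $2n(g+3\eta)+8\eta n$, as claimed.

For (2), let $I$ be the expected number of free rounds among the first $n/2$ rounds. Each of those $n/2$ rounds is free, or belongs to a weak screen started in one of them, or displays a strong ad. The expected number of rounds of the first half that display a strong ad equals $n\Pr[\text{the candidate is strong}]$. By (3),
$$n/2\le I+I\eta^2\cdot\frac2{\eta^2}+n\Pr[\text{the candidate is strong}]. \tag{4}$$

If $z\in B(y^*(c),r)$, then $\mu(c,z)>v(c)-r>m+7\eta$. In a screen of such an ad, the increments of $S$ have mean at least $\eta$. By Hoeffding's lemma, $e^{-8\eta S}$ is a supermartingale. So $S$ reaches $-1/\eta$ with probability at most $e^{-8}$.

By Lemma 5, each free round thus has probability at least $(1-e^{-8})\eta^2/F$ of starting a screen of an ad in $B(y^*(c),r)$ that lasts to the end of the first half. These events are disjoint for different rounds. If one occurs among the first $n/2$ rounds, the screened ad becomes the candidate with probability at least $1/2$. Hence $\Pr[\text{hit}]\ge I\eta^2/(3F)$. Substituting this in (4) gives (2). □

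Batches of different cells overlap in time, but the rounds that each occupies depend only on the query sequence. We order the batches by their *last* rounds, and "earlier" refers to this order. We use the following terms.

- A batch with candidate $z$ is *accurate* if $|\hat m-\mu(c,z)|\le2\eta$. It is *sound* if all earlier batches are accurate.
- A sound search batch is *poor* if $g>r+7\eta$.
- A search batch is *stale* if an ad is referred to its cell by another batch while it is running. Otherwise it is *fresh*.

The warm-ups do not depend on the batches, and a batch affects other batches only once it has ended. Condition on all warm-ups and all batches earlier than a given batch. This determines its kind, its starting incumbent and score, and whether it is sound, poor or stale. It does not change the distribution of the random choices and payoffs inside the batch. Therefore Lemma 8 applies conditionally to every sound search batch.

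A sound batch that follows the two seed batches of its cell satisfies
$$-3\eta\le g\le\min(G_1,G_2)+2\eta\le H_c-8\eta. \tag{5}$$
The first inequality holds because $m\le\mu^*(c)+2\eta$. The second holds because both seeds were scored accurately.

**Lemma 9.** *In every run of the algorithm:*

*(a) Each cell $c$ has at most $H_c/\eta$ sound search batches that are discoveries or have a strong candidate.*

*(b) The gaps of the fresh poor batches that are hits sum to at most $5JPr+\sum H$, where the last sum is over districts.*

*Proof.* (a) Each of these batches, except possibly the last, is accurate. It therefore raises $m$ by at least $\eta$. By (5), their gaps lie in an interval of length $H_c-5\eta$, which gives the bound.

(b) Take two fresh poor hits, the earlier in cell $c$ and the later in cell $c'$. The earlier one is accurate, so its score exceeds $v(c)-r-2\eta>m+5\eta$, where $m$ is its starting score. Hence it is a discovery, and it refers $y^*(c)$ to every neighbor of $c$.

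Suppose that $c'$ is a neighbor of $c$. The later hit is fresh, so this referral was made before it started. It is a search batch, so the queue was empty when it started. Thus $y^*(c)$ had already been scored in $c'$, and accurately. The later hit therefore starts with score at least $v(c)-L_X(c,c')-2\eta$, and its gap $g'$ satisfies
$$g'\le v(c')-v(c)+L_X(c,c')+2\eta. \tag{6}$$

Label the cells using $f=v$. If $c$ and $c'$ had the same label and $L_X(c,c')<r$, then (6) would give $g'<r+3\eta$. This is impossible for a poor batch. By Lemma 6 there are at most $JP$ fresh poor hits.

If $c$ and $c'$ lie in the same district, (6) gives $g'\le4r+2\eta\le5r$. So only the first such hit in a district can have a gap above $5r$, and by (5) that gap is at most $H$. □

**Lemma 10.** *On any sequence of $t\le T$ queries, the regret of screen-and-refer is at most*
$$(1+14\epsilon)\,rt+\frac{CP}{\epsilon^3r}\Big(F+D(r,\epsilon)\ln(2T)\Big).$$

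Taking $t=T$ gives the first part of Theorem 1.

*Proof.* By Hoeffding's bound, each batch is inaccurate with probability at most $2e^{-2n\eta^2}\le T^{-2}$. There are at most $T$ batches, so the original rounds that lie in unsound batches contribute at most $1$ to the expected regret. The warm-ups contribute at most $36PF/r$. It remains to treat the sound batches. Put
$$Q=\frac{n|X_0|D_XD_Yr^2}{\eta}\le\frac{3PD(r,\epsilon)\ln(2T)}{\epsilon^3r}.$$

*Seed batches.* By (1) and Lemma 7, they contribute at most $Cnr|X_0|\le CQ$.

*Referral batches.* Suppose that a sound batch in $c'$ displays an ad $y$ referred by a discovery in $c$ with candidate $z$. That discovery was sound and accurate, so $\mu(c,z)\ge m-\eta$ for its starting score $m$. By (5), $v(c)-\mu(c,z)\le H_c$. Since $L_X(c,c')<2r$ and $L_Y(y,z)<r$,
$$v(c')-\mu(c',y)\le H_c+5r\le6H_c .$$
By (1), the batch has regret at most $14nH_c$. Each discovery causes at most $D_XD_Y$ referral batches. By Lemmas 9(a) and 7, their total expected regret is at most
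$$\frac{14nD_XD_Y}{\eta}\sum_c\mathbf EH_c^2\le CQ .$$

*Search batches.* By Lemma 8, their expected regret is at most
$$(r+14\eta)(t+2n|X_0|)+2n\,\mathbf E\sum_{\text{poor}}g .$$
The first term is at most $(1+14\epsilon)rt+CQ$. We split the last sum into stale and fresh batches.

Charge each stale poor batch to a discovery in a neighboring cell that ended while it was running. This discovery is sound, and it is charged at most once by each neighbor. By (5), Lemma 9(a) and the Cauchy–Schwarz inequality,
$$2n\,\mathbf E\sum_{\text{stale poor}}g\le\frac{2n}\eta\sum_c\ \sum_{c'\text{ neighbor of }c}\mathbf E[H_cH_{c'}]\le CQ .$$

For each fresh poor batch, multiply the conditional form of (2) by $2ng$. Sum over these batches and take expectations. Lemma 9(b) bounds the terms from hits, while Lemma 9(a) and (5) bound those from strong candidates:
$$2n\,\mathbf E\sum_{\text{fresh poor}}g\le\frac{36F}{\eta^2}(5J+16)Pr+\frac{4n}{\eta}\sum_c\mathbf EH_c^2\le\frac{CPF}{\epsilon^3r}+CQ .$$
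Adding the contributions proves the lemma. □

When there are only a few ads, $F$ does not dominate the local term $D(r,\epsilon)\ln(2T)$. In that case we use Exp4 [Auer et al., 2002], an option that Lu et al. also discuss. With $K$ arms and $E$ experts, each recommending a distribution over the arms, its expected regret against any fixed expert is at most $\sqrt{2TK\ln E}$ [Bubeck and Cesa-Bianchi, 2012, Theorem 4.2]. The new step is to build the experts without losing a factor in the radius.

**Lemma 11.** *If $X$ is connected and $|Y|=K$, then*
$$\mathcal R^*(T)\le\Big(1-\frac1K\Big)(1+3\epsilon)\,rT+CK\sqrt{T\Big(\frac P\epsilon\ln(2D_X)+\ln\frac2\eta\Big)} .$$

*Proof.* Let $w=r+3\eta$. We first construct a small family $\mathcal L$ such that every $1$-Lipschitz $f:X\to[0,1]$ satisfies $\ell\le f\le\ell+w$ for some $\ell\in\mathcal L$.

Label the cells using $f$. For each label, choose a maximal $r$-separated set of cells with that label, and let $U$ be the union of these sets. By Lemma 6, $|U|\le JP$. For $x$ in cell $c$, define
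$$\ell(x)=\eta\cdot\min\{\text{label of }s:\ s\in U,\ L_X(s,c)<r\}-\eta .$$
By maximality, the label of $c$ occurs in this minimum, so $\ell(x)\le f(c)-\eta\le f(x)$. If $s$ attains the minimum, then $f(x)\le f(s)+r+\eta\le\ell(x)+w$.

The function $\ell$ is determined by the labelled set $U$, so we count these sets. The balls of radius $2r$ around the district centers cover the connected space $X$. Hence the centers have a spanning tree with edges shorter than $4r$. Following the tree, their labels can be chosen in at most $(2/\eta)(8J)^P$ ways. Given these, each cell has fewer than $2J$ possible labels. So $U$ is a set of at most $JP$ elements chosen from at most $2JD_XP$ labelled cells, which leaves at most $(2eD_X)^{JP}$ choices. Altogether,
$$\ln|\mathcal L|\le\frac{CP}{\epsilon}\ln(2D_X)+\ln\frac2\eta .$$

Create one expert for each tuple $(\ell_y)_{y\in Y}\in\mathcal L^K$. At a query $x$, which we suppress from the notation, it recommends $p_y=\max(\ell_y-\lambda,0)/w$, with $\lambda$ chosen so that $\sum_yp_y=1$. Then $\ell_y\le\lambda+wp_y$ for every $y$, and $\sum_zp_z\ell_z=\lambda+w\sum_zp_z^2$.

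Some expert has $\ell_y\le\mu(\cdot,y)\le\ell_y+w$ for all $y$. For this expert and every ad $y$,
$$\mu(x,y)-\sum_zp_z\mu(x,z)\le(1-p_y)w+\ell_y-\sum_zp_z\ell_z\le w-w\sum_zp_z^2\le\Big(1-\frac1K\Big)w .$$
The bound for Exp4 with $\ln E=K\ln|\mathcal L|$ completes the proof. □

## 3 A LOWER BOUND

The lower bound uses the hidden cones of Lu et al. and the change of measure of Auer et al. [2002]. Two changes preserve the radius. The queries are $r$-separated instead of $2r$-separated, and the peaks are drawn from a measure on $Y$ instead of from a separated set.

**Hard instances:** Let $\xi_1,\dots,\xi_P$ be $r$-separated queries, presented in cyclic order. Fix a probability measure $\nu$ on $Y$ and let $q=\sup_y\nu(B(y,r))$. Draw peaks $z_1,\dots,z_P$ independently from $\nu$. Payoffs are Bernoulli with mean
$$\mu(x,y)=\frac12+\max\Big\{0,\ \max_i\big(r-L_X(x,\xi_i)-L_Y(y,z_i)\big)\Big\}.$$
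This function satisfies the Lipschitz condition. At the query $\xi_i$, all cones except the $i$-th vanish. So $\mu^*(\xi_i)=\frac12+r$, and every ad outside $B(z_i,r)$ has regret exactly $r$.

**Lemma 12.** *For any algorithm, the regret averaged over the peaks is at least*
$$rT\Big(1-q-2r\sqrt{qT/P}\Big).$$

Letting $q$ approach $1/F(r)$ gives the second part of Theorem 1.

*Proof.* Fix a round $t$ with $x_t=\xi_i$, and fix all peaks except $z_i$. Let $\Pr_z$ be the law of the history up to the choice of $y_t$ when $z_i=z$. Let $\Pr_0$ be this law when all payoffs at $\xi_i$ are replaced by fair coins.

For $0\le u\le\frac14$, the Kullback–Leibler divergence satisfies
$$\mathrm{KL}\big(\mathrm{Ber}(\tfrac12)\,\|\,\mathrm{Ber}(\tfrac12+u)\big)=-\tfrac12\ln(1-4u^2)\le3u^2 .$$
The chain rule and Pinsker's inequality give
$$\Pr\nolimits_z[y_t\in B(z,r)]\le\Pr\nolimits_0[y_t\in B(z,r)]+\sqrt{\frac{3r^2}2\sum_{s<t:\,x_s=\xi_i}\Pr\nolimits_0[y_s\in B(z,r)]}\ .$$
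The sum has at most $T/P$ terms. Since $\Pr_0$ does not depend on $z$, each probability on the right has average at most $q$ over $z\sim\nu$. By Jensen's inequality, the average of the left side is at most $q+2r\sqrt{qT/P}$. Summing the regret over $t$ proves the lemma. □

The two parts of Theorem 1 match when $F(r)$ dominates the local term $D(r,\epsilon)\ln(2T)$. The next lemma shows that this term cannot simply be deleted.

**Lemma 13.** *For all $\rho\in(0,\frac18]$ and integers $M,T\ge2$, there are finite spaces with $P(r)=1$ and $F(r)=M$ for every $r\in(\rho,2\rho]$, for which $\mathcal R^*(T)\ge2\rho T(1-1/M)$.*

*Proof.* Let $X$ consist of $T$ queries at pairwise distance $\rho$, each presented once. Let $Y=\{1,\dots,M\}\times\{1,\dots,MT\}$. Distinct ads are at distance $\rho$ if their first coordinates agree, and at distance $2\rho$ otherwise. The values of $P(r)$ and $F(r)$ follow.

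Draw first coordinates $i_1,\dots,i_T$ and a second coordinate $j^*$ independently and uniformly. Use Bernoulli payoffs with the Lipschitz mean
$$\mu(x_t,(i,j))=\tfrac12+\rho\,\mathbf 1[i=i_t]+\rho\,\mathbf 1[j=j^*].$$
In round $t$, the algorithm guesses $i_t$ with probability $1/M$. Until it first uses $j^*$, it behaves as it would without the last term. So it ever uses $j^*$ with probability at most $T/(MT)=1/M$. Each of the two terms thus costs at least $\rho(1-1/M)$ per round. □

Without the local term, Theorem 1 would bound the regret on these spaces by nearly $\rho T$ for large $T$. This is false once $M\ge3$.

## 4 THE LEADING CONSTANT

We now prove Theorem 2, starting with the geometry.

**Lemma 14.** *If each of $X,Y$ is a convex body or a finite set, then $r^kN(r)\to V$ as $r\to0$.*

*Proof.* For a finite space and small $r$, the corresponding factor $P(r)$ or $F(r)$ equals the cardinality. For a convex body $X$, the $r$-separated sets are the centers of packings by balls of radius $r/2$. So $r^aP(r)\to V_X$ is the standard characterization of packing density [Kolmogorov and Tikhomirov, 1959, Rogers, 1964].

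For a convex body $Y$, the uniform measure gives $F(r)\ge V_Yr^{-b}$. Conversely, take any $\nu$ and let $q=\sup_y\nu(B(y,r))$. Let $Y'$ be the set of points whose ambient ball of radius $r$ lies inside $Y$. Then
$$q\operatorname{vol}(Y)\ge\int_Y\nu(B(y,r))\,dy\ge\nu(Y')\,\omega_Yr^b .$$
The set $Y\setminus Y'$ lies within distance $r$ of the boundary of $Y$, which is a compact null set. By comparing volumes, a maximal $r$-separated subset of $Y\setminus Y'$ has $o(r^{-b})$ points. Hence $\nu(Y\setminus Y')\le q\cdot o(r^{-b})$. Adding the two bounds gives $1/q\le(V_Y+o(1))r^{-b}$, uniformly in $\nu$. □

*Proof of Theorem 2.* In (i) and (ii) we take $\epsilon=1/(14k)$ and $r=(\theta V/T)^{1/k}$, for a constant $\theta$ to be chosen. By Lemma 14, $T/N(r)\to\theta$. We use the inequalities $1-1/k\ge4^{-1/k}$ and $1+2/k\le e^{2/k}$.

(i) Here $F(r)$ grows as a power of $T$, while $D(r,\epsilon)\le(70k)^{2a+b}$. So both $1/F(r)$ and $D(r,\epsilon)\ln(2T)/F(r)$ tend to zero. Theorem 1 gives
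$$(\theta V)^{1/k}\big(1-2\sqrt\theta\big)\le\kappa^-,\qquad\kappa^+\le(\theta V)^{1/k}\Big(1+\frac1k+\frac{Ck^3}\theta\Big).$$
Choose $\theta=1/(4k^2)$ in the first bound and $\theta=Ck^4$ in the second.

(ii) Here $F(r)=K$ for small $r$. For the lower bound, use $1-\frac1K-2\sqrt\theta\ge(1-\frac1K)(1-4\sqrt\theta)$ and choose $\theta=1/(16k^2)$.

For the upper bound, use Lemma 11. We have $\ln(2D_X)\le Ck^2$, $\ln(2/\eta)=o(P)$ and $P\sim r^2T/(K\theta)$. Therefore
$$\kappa^+\le(\theta V)^{1/k}\left[\Big(1-\frac1K\Big)\Big(1+\frac1k\Big)+C\sqrt{\frac{Kk^3}\theta}\right].$$
Take $\theta$ to be a sufficiently large absolute multiple of $Kk^5$. The last term is then at most $\frac1{2k}\le(1-\frac1K)\frac1k$.

(iii) Let $r_T=\inf\{r:N(r)\le T\}$, which is positive and tends to zero. The function $N$ is nonincreasing, and the hypotheses imply $F(r)\to\infty$. Fix $\epsilon$.

For $r=(1-\epsilon)^2r_T$ we have $T/N(r)\le N((1-\epsilon)r_T)/N(r)\to0$. The lower bound of Theorem 1 is then $(1-o(1))rT$.

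For $r=(1-\epsilon)^{-2}r_T$, the ratio $s=N(r)/T$ is at most $N(r)/N((1-\epsilon)r)$ and tends to zero. Moreover,
$$s\,\frac{D(r,\epsilon)\ln(2T)}{F(r)}=\frac{D(r,\epsilon)}{F(r)}\Big(s\ln N(r)+s\ln\frac2s\Big)\to0 .$$
The upper bound is then $(1+14\epsilon+o(1))rT$. Letting $\epsilon\to0$ finishes the proof. □

**An example for (iii).** Let $X=Y=\prod_{j\ge0}[0,2^{-j}]$ with the supremum metric. Packing and covering each coordinate separately gives
$$P(r)=\prod_{j\ge0}\big(\lfloor2^{-j}/r\rfloor+1\big),\qquad F(r)=P(2r).$$
So $\ln F(r)$ and $\ln N(r)$ have order $\ln^2(1/r)$. Only the coordinates with $2^{-j}\ge\epsilon r$ contribute to $D_X$ and $D_Y$, each by a factor of at most $5/\epsilon$. Thus $\ln D(r,\epsilon)=O(\ln(1/r))$ for fixed $\epsilon$.

Each coordinate with $2^{-j}\ge2r/\epsilon$ contributes a factor of at least $(1+\epsilon)/(1+\epsilon/2)$ to $P((1-\epsilon)r)/P(r)$, and the others contribute at least $1$. The number of such coordinates tends to infinity. Both hypotheses of (iii) follow.

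**Unknown horizon.** In case (i), restart the algorithm in phases of length $2^i$, with the same $\epsilon$ and $\theta$ as in the upper bound and with radius $r_i=(\theta V/2^i)^{1/k}$. The finitely many phases with $r_i>\frac14$ cost a constant. The radius in use in round $t$ is at most $(2\theta V/t)^{1/k}$. So the first terms in Lemma 10 sum to at most $\frac{k+1}{k-1}(2\theta V)^{1/k}T^{1-1/k}$. The second terms sum to at most $(\frac3k+o(1))(\theta V)^{1/k}T^{1-1/k}$. A single algorithm therefore attains the upper bound in (i), with a larger $C$.

## 5 CONCLUSIONS

Queries and ads enter the regret of Lipschitz contextual bandits in different ways. The adversary chooses the queries and can arrange them in a densest packing. The algorithm chooses the ads and only has to cover them fractionally. The exponent of the regret does not distinguish these two roles, but the leading constant does. For convex bodies we have determined that constant up to a factor $1+O(\frac{\log k}{k})$, and hence the required number of rounds up to a polynomial in the dimension.

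Three questions remain open. First, for a fixed finite dimension our bounds do not give the exact constant, and we have not shown that $\kappa^-=\kappa^+$. Second, with $K$ ads the ratio of our bounds tends to one only when $\ln K=o(a)$. Third, Lemma 13 shows that $P$ and $F$ alone do not give the sharp bound when the spaces are locally very large, and we do not know what should replace them there.
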